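\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{dsfont}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Competitive Publishing Strategies for\\ Any Known Gas Price Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Competitive Publishing Strategies}
\institute{}

\maketitle

\begin{abstract}
Rollups and oracles must decide when to publish pending transactions on a base layer whose gas price keeps changing. We study this decision when the price follows any exogenous stochastic process with a known law, while an adversary chooses the transactions and their delay costs, which are revealed on arrival. The benchmark is the optimal policy that knows the traffic in advance, but not the future prices. When a publication uses a fixed amount of gas, we prove that the best competitive ratio achievable for all price processes is exactly $4$ for deterministic policies and exactly $e$ for randomized ones. When publishing $n$ transactions uses $\alpha n+\beta$ gas with $\alpha>0$, we obtain ratios $8$ and $2e$, provided that all transactions share one non-decreasing delay cost function. With transaction-specific delay costs, no universal constant is possible: the best ratio achievable for all price processes is $\Theta(1+\sqrt{\beta/\alpha})$, with or without randomization.
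\end{abstract}

\section{Introduction}\label{sec:intro}
A layer 2 (L2) system processes transactions away from a primary blockchain, the \emph{base layer}, and inherits its security by publishing there from time to time. Optimistic rollups publish transaction data, zero-knowledge rollups publish validity proofs, and oracles publish outside information. Each publication consumes gas, which is bought at the current market price. By waiting, the operator can share the overhead of a publication among more transactions and may find a lower price. Meanwhile, transactions are not final and information becomes stale.

Bar-On and Mansour \cite{baron} formulated this trade-off as a Markov Decision Process (MDP) with one arrival per step. They treated two extremes, in which a publication has only a fixed overhead or only a per-transaction cost. They closed by asking for policies that handle three further features: publishing costs with both components, adversarial delay costs, and more realistic gas price dynamics.

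These features fit what an operator knows. Gas prices are public and have a long record, so one can build a model for them, although it may need spikes, daily cycles and long memory. The traffic of a single L2, and its urgency, can be much harder to forecast. This leads to our question: \emph{given a model of the gas price, however complicated, how well can one publish with no model of the traffic?}

\subsection{Our Contributions}
We let the price be any stochastic process that has a known law and is not affected by the operator. An adversary chooses the arrivals and the delay costs, and the delay cost of each transaction is revealed when it arrives. We compare with the optimal policy of the MDP in which all of the adversary's choices are known in advance. Publishing $n\geq1$ transactions takes $\alpha n+\beta$ gas. Table \ref{tab:results} lists the results.

\begin{table}[htbp]
\centering
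\caption{Competitive ratios. ``Tight'' and $\Theta$ refer to the worst price process.}
\label{tab:results}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lllcc}
\hline
Gas & Delay costs & Prices & Deterministic & Randomized\\
\hline
$\alpha=0$ & arbitrary & any known law & $4$ (tight) & $e$ (tight)\\
$\alpha>0$ & global, non-decreasing & any known law & $8$ & $2e$\\
$\alpha>0$ & any functions of age & known sequence & $8$ & $2e$\\
$\alpha>0$ & arbitrary & any known law & \multicolumn{2}{c}{$\Theta(1+\sqrt{\beta/\alpha})$}\\
\hline
\end{tabular}
\end{table}

For \emph{constant publishing costs} ($\alpha=0$), we determine the optimal ratios exactly. The lower bounds already hold for one deterministic price sequence, so uncertainty about prices does not worsen the worst-case ratio at all. The policies use the price model only to solve optimal stopping problems for transactions that have already arrived.

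For \emph{non-homogeneous publishing costs} ($\alpha,\beta>0$), we give a reduction to the constant case. It loses a factor of $2$ if there is one non-decreasing delay cost function, and a factor of $k+1$ if there are $k$ of them.

For \emph{adversarial delay costs} combined with non-homogeneous publishing costs and random prices, we prove matching bounds of order $1+\sqrt{\beta/\alpha}$. Thus the three difficulties together rule out a universal constant, while the first three rows of the table show that removing any one of them restores it.

\subsection{Related Works}
The publishing problem was introduced by Mamageishvili and Felten \cite{mamageishvili}, who studied it using Q-learning. For $\beta=0$, Bar-On and Mansour \cite{baron} observed that it splits into a separate stopping problem for each transaction. For $\alpha=0$, one arrival per step, and a global delay cost with a sub-additivity property, they analyzed a greedy policy. Its ratio depends on the delay cost and is $8$ in their linear example. That policy needs no price model, which is impossible in our generality (Section \ref{sec:online}). Crapis et al. \cite{crapis} study posting at a constant gas price. Wang et al. \cite{wang} allow $\alpha,\beta>0$ and show that a threshold policy is optimal for i.i.d.\ arrivals, autoregressive prices and a uniform per-step delay cost.

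With a constant price and no discounting, the case $\alpha=0$ is the TCP acknowledgment problem. Its optimal ratios are $2$ \cite{dooly} and $e/(e-1)$ \cite{karlin,seiden}. Recent extensions cover non-additive delays \cite{bhore}, holding costs \cite{moseley,azarlew} and non-monotone penalties \cite{azariluz}, all with service costs that do not change over time. Cost-balancing policies give constant approximations for stochastic lot-sizing \cite{levi,levishi}, where the demand is random and the setup cost is not.

The closest competitive result is by Naor and Tsachor \cite{naor}, who study joint replenishment with deadlines and time-dependent opening costs. They show that no bounded ratio is possible without information about future costs. They obtain a constant ratio given predictions of the cheapest opening cost before a deadline, and extend their framework to paging with delay. Their model has several item types, which ours does not. On the other hand, their predictions concern realized future costs, whereas we know only a law, and our price also multiplies the per-transaction cost.

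We borrow several ideas. The constants $4$ and $e$ are those of online bidding \cite{chrobak}, and our deterministic lower bound is the standard bidding argument, which also underlies the bound for aggregation on a path \cite{bienkowski}. Rounding a fractional schedule by a random shift is taken from \cite{buchbinder}. The stopping values are Snell envelopes \cite{snell}. Our square-root lower bound has an accept-or-reject stage that resembles online customer selection \cite{elmachtoub}.

\subsection{Outline}
Section \ref{sec:pre} defines the model and the stopping values. Section \ref{sec:constant} settles constant publishing costs, and Section \ref{sec:nonhom} gives the reduction for non-homogeneous ones. Section \ref{sec:adversarial} treats the unrestricted problem, and Section \ref{sec:conclusion} lists open questions. The proofs are in Appendix \ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}
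Time runs in steps $t=0,1,2,\dots$. A filtration $(\F_t)$ describes the public history, and $\E_t$ denotes expectation given $\F_t$. The gas price $P_t\geq0$ is adapted and integrable. We assume nothing else about it.

An \emph{input} $I$ is a countable family of transactions. Transaction $H$ has an arrival time $a_H$, which is a stopping time, and adapted integrable delay costs $d_t(H)\geq0$ for $t\geq a_H$. Thus both traffic and urgency may react to the market. Only finitely many of the transactions can arrive by any given step.

At step $t$ the agent sees the price and the new arrivals. It then publishes a subset $N_t$ of the set $Q_t$ of pending transactions.

\subsection{Cost}
Fix $\alpha,\beta\geq0$ and a discount factor $0<\gamma\leq1$. Writing $d_t(S)\triangleq\sum_{H\in S}d_t(H)$, the cost of a step and the cost of a policy $\pi$ are
\[ C_t\triangleq P_t\left(\alpha|N_t|+\beta\mathds{1}[N_t\neq\emptyset]\right)+d_t(Q_t\setminus N_t),
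\qquad C(\pi)\triangleq\E\Big[\sum_t\gamma^tC_t\Big]. \]
Delay costs are \emph{age-based} if $d_t(H)=C^{(\mathrm d)}_H(t-a_H)$ for a function $C^{(\mathrm d)}_H$ determined at arrival, and \emph{global} if this function is the same for all $H$. The model of \cite{baron} has Markov prices, one arrival per step and age-based delay costs.

From now on, $P_t$ and $d_t$ stand for the discounted quantities $\gamma^tP_t$ and $\gamma^td_t$, so that $C(\pi)=\E[\sum_tC_t]$. All our results hold for every $\gamma$.

\subsection{Online Policies}\label{sec:online}
Let $\OPT(I)$ be the infimum of $C(\pi)$ over all adapted policies. These may be tailored to $I$.

\begin{definition}
A policy is \emph{online} if its action at step $t$ depends only on the law of the public process, the history up to $t$, private coins, and the transactions that have arrived, including the rules that determine their future delay costs. It is \emph{$c$-competitive} if $C(\pi)\leq c\cdot\OPT(I)$ for every input $I$. Inputs do not depend on the private coins.
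\end{definition}

In particular, for any random traffic independent of the prices, such a policy is within a factor $c$ of the optimal MDP policy, without knowing the traffic distribution.

The information we give the agent is needed, as a variant of an example in \cite{naor} shows. Let $\alpha=0$ and $\beta=1$. One transaction arrives at step $0$, when the price is $M$. From step $1$ on, its delay cost is $M^2$, and the price is $M^2$ with probability $1/M$ and $1$ otherwise. Every policy pays at least $M$ in expectation, while an agent that knows the outcome pays less than $2$. So one cannot compete with foresight of the prices. Viewing the two outcomes as two deterministic laws, one cannot do without the law either. Similarly, delay costs cannot be hidden: take the prices $M,M^2,0$, and an undisclosed delay cost at step $1$ that is $M^2$ with probability $1/M$ and $0$ otherwise.

\subsection{Stopping Values}
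Let $K_t\geq0$ be an adapted integrable process. Suppose that a set $S$ of arrived transactions is to be published all at once, at cost $K_t$, and that nothing else will arrive. The \emph{value} $V_t(S)$ and the \emph{waiting value} $W_t(S)$ satisfy
\begin{equation}\label{eq:bellman}
V_t(S)=\min\{K_t,W_t(S)\},\qquad W_t(S)=d_t(S)+\E_t[V_{t+1}(S)].
\end{equation}
Formally, let $V^N$ solve \eqref{eq:bellman} backwards from $V^N_N=0$, and let $V$ be the increasing limit as $N\to\infty$. It satisfies \eqref{eq:bellman} by monotone convergence. The \emph{regret} of waiting at step $t$ is
\[ \rho_t(S)\triangleq W_t(S)-V_t(S)=(W_t(S)-K_t)^+ . \]
Stopping times may be infinite, and all prices and values are $0$ at time $\infty$.

\begin{lemma}\label{lem:value}
\begin{enumerate}
\item[(a)] The functions $V_t$ and $W_t$ are monotone and submodular and vanish on $\emptyset$. The function $\rho_t$ is monotone.
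\item[(b)] For stopping times $\tau\leq\sigma$ and an $\F_\tau$-measurable set $S$ of arrived transactions,
\[ \E_\tau\Big[\sum_{\tau\leq s<\sigma}d_s(S)+V_\sigma(S)\Big]=V_\tau(S)+\E_\tau\Big[\sum_{\tau\leq s<\sigma}\rho_s(S)\Big]. \]
\item[(c)] $V_\tau(S)$ is the minimum of $\E_\tau[\sum_{\tau\leq s<\sigma}d_s(S)+K_\sigma]$ over $\sigma\geq\tau$. It is attained by the first step $s\geq\tau$ with $V_s(S)=K_s$.
\end{enumerate}
\end{lemma}

Our policies access the price model only through such values. For a Markov price with finitely many states, a finite horizon and age-based delay costs, they are computed by backward induction over time and price. The exact MDP must also keep track of which transactions are pending.

\section{Constant Publishing Cost}\label{sec:constant}
In this section $\alpha=0$, and the stopping values are taken with $K_t=\beta P_t$. This models a rollup that publishes only a validity proof. As noted in \cite{baron}, a policy loses nothing by emptying its queue whenever it publishes.

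\subsection{Deterministic Gas Price}
We begin with a price that is known to rise, $K_t=t$, and very small delay costs. If nothing else arrives, it is best to publish immediately. But a policy that always does so pays again for every arrival, while the benchmark pays once. The agent must therefore wait even though waiting looks wasteful. This already rules out the ratios known for a constant price.

\begin{theorem}\label{thm:lower}
Let $\alpha=0$ and $\beta>0$. There is a deterministic price sequence for which no deterministic online policy is $c$-competitive with $c<4$, and no randomized online policy is $c$-competitive with $c<e$. This holds even on inputs with a global non-decreasing delay cost.
\end{theorem}

\subsection{Deterministic Policy}
For the prices above, the right rule is to wait until the price has doubled. A random price may double and fall back many times, so in general we need a different clock. We use the accumulated regret, stored as a fraction $\varphi\in[0,1]$ of the value of the queue. The stored amount then rises and falls with the market.

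Initially $\varphi=0$. At step $t$, let $Q^-_t$ be the queue before the new arrivals, and set $L_t\triangleq\varphi V_t(Q_t^-)$. The policy is
\begin{equation}\label{eq:det}
N_t=\begin{cases}Q_t& W_t(Q_t)+L_t>2K_t\\ \emptyset&\text{otherwise.}\end{cases}
\end{equation}
After publishing, it resets $\varphi\leftarrow0$. After waiting, it sets
\[ \varphi\leftarrow\frac{L_t+2\rho_t(Q_t)}{W_t(Q_t)},\qquad\text{where } 0/0=0 . \]

\begin{theorem}\label{thm:det}
If $\alpha=0$, policy \eqref{eq:det} is $4$-competitive for every known price process and all delay costs.
\end{theorem}

To see the rule at work, take $K_t=t$ and very small delay costs that never stop accruing. If the oldest pending transaction arrived at step $a$, then $L_t\approx2(t-a)$, and the policy publishes at $t\approx2a$.

The proof uses a potential that is linear in the set function $V_t$. Random price moves therefore have no effect on it in expectation, whatever their law. Submodularity controls the effect of the arrivals.

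\subsection{Randomized Policy}
The randomized policy first chooses a publishing probability $x_t\in[0,1]$ for every step. The \emph{level} of an arrived transaction $H$ at step $t$ is $\sum_{a_H\leq s<t}x_s$. For $u\in[0,1]$, let $Q(u)$ be the set of arrived transactions with level strictly below $u$. We set
\begin{equation}\label{eq:rand}
x_t\triangleq\min\left\{x\in[0,1]\;\middle|\;W_t(Q(1-x))\leq e^xK_t\right\}.
\end{equation}
The minimum exists because $Q(0)=\emptyset$ and $x\mapsto Q(1-x)$ is a right-continuous step function. The policy draws a single uniform $\theta\in[0,1)$. It empties its queue at step $t$ exactly when the interval $(\sum_{s<t}x_s,\sum_{s\leq t}x_s]$ meets $\theta+\mathbb Z$.

\begin{theorem}\label{thm:rand}
If $\alpha=0$, policy \eqref{eq:rand} is $e$-competitive for every known price process and all delay costs.
\end{theorem}

By Theorem \ref{thm:lower}, both ratios are optimal. The two proofs use only that $d_t$ is monotone, submodular and zero on $\emptyset$. They therefore also cover an oracle that is charged at each step only for its stalest pending update.

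\section{Non-Homogeneous Publishing Cost}\label{sec:nonhom}
Now let $\alpha>0$. The agent may want to publish its urgent transactions at a high price and keep the others, so emptying the queue is no longer harmless.

\subsection{Reduced Input}
We first remove the part of the cost that no policy can avoid. Let $U_t(H)$ and $r_t(H)$ be the value and the regret of $\{H\}$ with $K_t=\alpha P_t$. This is the single-transaction problem of \cite{baron}. We call $H$ \emph{due} at step $t$ if $U_t(H)=\alpha P_t$. Note that $r_t(H)=0$ whenever $H$ is not due. Define
\[ \U\triangleq\E\Big[\sum_HU_{a_H}(H)\Big]. \]
The \emph{reduced input} $I^r$ has the arrivals of $I$ and delay costs $r_t(H)$, and is evaluated with constant publishing cost $\beta$.

\begin{lemma}\label{lem:reduced}
$\OPT(I)\geq\U+\OPT(I^r)$.
\end{lemma}

The reduced input ignores one loss, that of publishing a transaction when it is not due. To control it, we limit the number of ways in which urgencies can differ.

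\begin{definition}
Transaction $H$ \emph{dominates} $H'$ at step $t$ if, given $\F_t$, almost surely $d_s(H)\geq d_s(H')$ for all $s\geq t$. An input has \emph{width} at most $k$ if, at every step, every set $S$ of arrived transactions has a subset of size at most $k$ such that each member of $S$ is dominated by a member of the subset.
\end{definition}

A global non-decreasing delay cost has width $1$, since the oldest transaction dominates the others. This includes the rollup costs of \cite{mamageishvili,baron,wang}. Constant per-step costs with arbitrary weights also have width $1$. An oracle with $k$ different non-decreasing delay functions has width at most $k$.

\subsection{Near-Optimal Policy}
Given $k\geq1$, we simulate one of the policies of Section \ref{sec:constant} on $I^r$. Whenever it publishes a set $S$, we \emph{open} $S$. Opening a set at step $t$ means publishing those members $H$ for which
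\[ \alpha P_t\leq(k+1)\,U_t(H). \]
The other members are held as a separate group. This group is opened, by the same rule, at the first step at which one of its members is due.

A transaction is held only if it expects a much lower price. The expected prices of successive openings therefore form a decreasing geometric series.

\begin{theorem}\label{thm:width}
Let $\alpha>0$ and $\beta\geq0$. For every known price process, on inputs of width at most $k$, this policy is $4(k+1)$-competitive when it simulates \eqref{eq:det} and $e(k+1)$-competitive when it simulates \eqref{eq:rand}. If prices are deterministic, the bounds for $k=1$ hold for all age-based delay costs, regardless of width.
\end{theorem}

\begin{corollary}
For all $\alpha,\beta\geq0$, every known price process and every global non-decreasing delay cost, there is a deterministic $8$-competitive policy and a randomized $2e$-competitive policy.
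\end{corollary}

\section{Adversarial Delay Cost}\label{sec:adversarial}
Finally, we keep $\alpha>0$ and drop the restriction on the width. The relevant parameter is $\kappa\triangleq\beta/\alpha$, the number of transactions whose gas equals the overhead of a publication.

\subsection{Upper Bound}
If $\kappa\leq1$, we publish each transaction when it is first due. If $\kappa>1$, let $m=\lfloor\kappa\rfloor$, take $V_t$ with $K_t=\beta P_t$, and proceed as follows.
\begin{enumerate}
\item \emph{Release} $H$ at the first step $b_H\geq a_H$ with $\alpha P_{b_H}\leq\sqrt\kappa\,U_{b_H}(H)$. Released transactions enter a buffer, one at a time.
\item Whenever the buffer reaches size $2m$, \emph{detach} the set $S$ of the $m$ members that entered first. Publish $S$ at the first step, from then on, with $V_t(S)=K_t$.
\item Simulate \eqref{eq:det} with constant publishing cost $\beta$ on the input $I'$ in which $H$ arrives at $b_H$ and has delay costs $d_t(H)$. Whenever the simulation publishes, publish the buffer.
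\end{enumerate}

\begin{theorem}\label{thm:sqrt_upper}
Let $\alpha>0$. For every known price process and all delay costs, this deterministic policy is $2$-competitive if $\kappa\leq1$ and $24\sqrt\kappa$-competitive if $\kappa>1$.
\end{theorem}

\subsection{Lower Bound}
One might expect the ratio to approach that of Section \ref{sec:constant} as $\alpha\to0$. In fact it diverges, at the rate given by Theorem \ref{thm:sqrt_upper}.

\begin{theorem}\label{thm:sqrt_lower}
For all $\alpha,\beta>0$ with $\kappa\geq4$, there is a (time-dependent) Markov price process for which no randomized online policy is $c$-competitive with $c<\sqrt\kappa/8$. This holds even on inputs with deterministic arrival times and non-decreasing age-based delay costs.
\end{theorem}

In the construction, large groups of transactions arrive while gas is cheap. Only one member of each group will become urgent, within a future window, and the price history reveals which one only when that window starts. The agent can publish the whole group now, or publish one transaction later. The second option is better exactly when the window is shared with groups that have not yet arrived. The instance is exponentially large in $\kappa$ and has extreme prices. It limits what can be guaranteed for all price processes, and is not meant as a model of Ethereum.

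\begin{corollary}
For $\alpha>0$ and unrestricted delay costs, the best ratio achievable for all known price processes is $\Theta(1+\sqrt{\beta/\alpha})$, for both deterministic and randomized policies.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}
An operator that can solve optimal stopping problems for its gas price model needs no traffic forecast to come within a small constant of the optimal policy, as long as its publishing cost is constant or its delay costs have small width. Without either condition, the worst-case loss is of order $1+\sqrt{\beta/\alpha}$.

Several questions remain. For width $1$ and $\alpha>0$, we do not know whether $8$ and $2e$ can be lowered to $4$ and $e$. We also do not know whether specific dynamics, such as a log-normal walk, allow a constant ratio for all delay costs. Finally, our prices are exogenous, whereas a large rollup moves the base fee by publishing.

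\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Lemma \ref{lem:value}}
\begin{proof}
(a) The class of monotone submodular functions that vanish on $\emptyset$ is closed under sums, conditional expectations, limits, and taking the minimum with a non-negative constant. Backward induction shows that $V_t^N$ is in this class, and hence so are $V_t$ and $W_t$. The monotonicity of $\rho_t=(W_t-K_t)^+$ follows.

(b) By splitting on the values of $\tau$ and $S$, we may assume that $\tau=t$ and $S$ are fixed. We omit $S$, and write $J_t(\sigma)$ for the left-hand side. Since $d_s+\E_s[V_{s+1}]=V_s+\rho_s$, the identity holds for bounded $\sigma$ by optional stopping.

For general $\sigma$, we have $V^N_s\leq d_s+\E_s[V^N_{s+1}]$, $V^N\leq V$ and $V_N^N=0$. Stopping at $\sigma\wedge N$ gives $V^N_t\leq J_t(\sigma)$, and so $V_t\leq J_t(\sigma)$. Applying this inequality at a time $T\geq t$ on the event $\sigma>T$ yields $J_t(\sigma\wedge T)\leq J_t(\sigma)$. Fatou's lemma gives $\liminf_TJ_t(\sigma\wedge T)\geq J_t(\sigma)$. Thus $J_t(\sigma\wedge T)\to J_t(\sigma)$. The right-hand side converges monotonically, so the identity holds for $\sigma$.

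(c) Since $K_\sigma\geq V_\sigma$ and $\rho_s\geq0$, part (b) shows that every $\sigma$ costs at least $V_\tau$. For the stated stopping time, $K_\sigma=V_\sigma$ and $\rho_s=0$ for $\tau\leq s<\sigma$.
\qed\end{proof}

\subsection{Theorem \ref{thm:lower}}
\begin{proof}
Choose prices so that, after discounting, $K_t=t$. Take the global delay cost $C^{(\mathrm d)}(i)=\varepsilon\gamma^{-i}$. After discounting, a pending transaction $H$ costs $\varepsilon\gamma^{a_H}\in(0,\varepsilon]$ per step, so never publishing it is infinitely expensive. Consider an input with at most $N$ transactions, the last of which arrives at step $a$. Publishing once, at step $a$, gives
\begin{equation}\label{eq:optlast}
\OPT\leq(1+\varepsilon N)a .
\end{equation}

\emph{Deterministic policies.} Suppose that a policy is $c$-competitive, where $c<c'<4$. Choose $N\geq2$ with $c'(c'/4)^{N-2}<1$. Then choose $\varepsilon$ and $a_1$ with $c(1+\varepsilon N)(1+1/a_1)\leq c'$. Given arrivals at $a_1,\dots,a_j$ only, let $b_j<\infty$ be the first step from $a_j$ on at which the policy publishes, and put $a_{j+1}=b_j+1$.

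On the input with $j$ arrivals, the policy pays at least $s_j=b_1+\dots+b_j$. Let $s_0=0$. By \eqref{eq:optlast},
\[ s_j\leq c'b_{j-1}=c'(s_{j-1}-s_{j-2})\qquad(2\leq j\leq N). \]
The ratios $g_j=s_j/s_{j-1}>1$ therefore satisfy $g_2\leq c'$ and, for $j\geq3$,
\[ g_j\leq c'(1-1/g_{j-1})\leq(c'/4)\,g_{j-1}. \]
Hence $g_N<1$, a contradiction.

\emph{Randomized policies.} We draw a random input with first arrival $a_1$ and at most $N$ arrivals. Given $a_j=a<\infty$ with $j<N$, draw $a_{j+1}$ so that
\[ \Pr[a_{j+1}>t]=a/t\qquad\text{for integers } a\leq t\leq\lfloor ea\rfloor . \]
With the remaining probability $a/\lfloor ea\rfloor=1/e+O(1/a)$, there are no more arrivals, and all later $a_i$ are $\infty$. Then
\[ \E\big[a_{j+1}\mathds 1[a_{j+1}<\infty]\mid a_j=a\big]=\sum_{t=a+1}^{\lfloor ea\rfloor}\frac{a}{t-1}=a\,(1+O(1/a)). \]
So for fixed $N$ and $a_1\to\infty$, we have $\mu_j\triangleq\E[a_j\mathds 1[a_j<\infty]]=(1+o(1))a_1$ for all $j\leq N$. By \eqref{eq:optlast}, the expected optimum is at most
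\[ (1+o(1))(1+\varepsilon N)\Big(\frac{N-1}{e}+1\Big)a_1 . \]

Fix the coins of the policy, and condition on $a_1,\dots,a_j$ with $a_j=a<\infty$. Let $b\geq a$ be the first step at which the policy would publish if nothing else arrived. If $b=\infty$, its expected cost is infinite. Otherwise, its expected gas cost during $[a_j,a_{j+1})$ is at least $b\Pr[a_{j+1}>b]\geq a$. Hence its total expected cost is at least $\sum_{j\leq N}\mu_j=(1+o(1))Na_1$. Letting $a_1\to\infty$, then $\varepsilon\to0$, and then $N\to\infty$ shows that $c\geq e$.
\qed\end{proof}

\subsection{Theorem \ref{thm:det}}
\begin{proof}
Fix a deterministic adapted policy $\pi^*$ with step costs $C^*_t$ and queue $O$. We may assume that it empties its queue whenever it publishes. Let $O_t^-$ be its queue before the arrivals of step $t$.

To show that $C(\pi)\leq c\,C(\pi^*)$, it suffices to find an integrable adapted potential with $\Psi_0=0$ and
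\begin{equation}\label{eq:potential}
C_t+\E_t[\Psi_{t+1}]\leq\Psi_t+c\,C_t^*,\qquad \Psi_t\geq-c\,V_t(O_t^-).
\end{equation}
Indeed, Lemma \ref{lem:value}(c), applied to the next publication of $\pi^*$, gives
\begin{equation}\label{eq:tail}
\E[V_T(O_T^-)]\leq\E\Big[\sum_{t\geq T}C_t^*\Big].
\end{equation}
Summing \eqref{eq:potential} then yields $\E[\sum_{t<T}C_t]\leq c\,C(\pi^*)$ for every $T$.

We drop the index $t$ where possible. First we check by induction that $\varphi\leq1$, which implies $0\leq L\leq V(Q)\leq K$. If the policy waits and $W(Q)\leq K$, then $L+2\rho(Q)=L\leq W(Q)$. If it waits and $W(Q)>K$, then $L+2\rho(Q)=L+2W(Q)-2K\leq W(Q)$ by \eqref{eq:det}.

Each of $Q$ and $O$ consists of all the arrivals since some step, so these sets are nested. For a set function $f$ and a number $\ell$, define
\[ \Psi(f,\ell)\triangleq\begin{cases}\ell-2f(O)&Q\subseteq O\quad\text{(case I)}\\ 2f(Q)-2f(O)-\ell&O\subsetneq Q\quad\text{(case II).}\end{cases} \]
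Let $\Psi_t=\Psi(V_t,L_t)$, evaluated before the arrivals of step $t$. Then $\Psi_0=0$ and $\Psi_t\geq-2V_t(O_t^-)$. We prove the first inequality of \eqref{eq:potential}, with $c=4$, by splitting a step into four parts.

\emph{1. Arrivals.} The same transactions join both queues, so the case is unchanged. In case I the potential does not increase, by monotonicity. In case II the difference $V(Q)-V(O)$ does not increase, by submodularity.

\emph{2. The action of $\pi^*$.} In both cases $|\Psi(V,L)|\leq2K$. So a publication by $\pi^*$, which costs $K$, raises the potential by at most $4K$.

\emph{3. Our action.} In this part we also replace $\Psi(V,L)$ by $\Psi(W,\varphi W(Q))$, using the updated $\varphi$ and $Q$.

If we wait, then $\varphi W(Q)=L+2\rho(Q)$. The potential changes by $2\rho(Q)-2\rho(O)\leq0$ in case I, and by $-2\rho(O)\leq0$ in case II.

If we publish, we pay $K$, and the new potential is $-2W(O)$. The published queue satisfies $W(Q)>2K-L\geq K$, so $V(Q)=K$. In case I we have $W(O)\geq W(Q)$ and $V(O)=K$, and hence
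\[ K-2W(O)\leq2L-3K\leq L-2K=\Psi(V,L). \]
In case II,
\[ K-2W(O)\leq2K-2V(O)-L=\Psi(V,L). \]
So the drop in potential pays for our gas.

\emph{4. Delay and the next price.} The queues and $\varphi$ are now fixed and $\F_t$-measurable, and $f\mapsto\Psi(f,\varphi f(Q))$ is linear. By \eqref{eq:bellman},
\[ \Psi(W,\varphi W(Q))=\Psi(d,\varphi d(Q))+\E_t[\Psi_{t+1}]. \]
In case I, the first term is at least $-2d(O)\geq d(Q)-3d(O)$. In case II, it is at least $d(Q)-2d(O)$. So in both cases it is at least our delay cost minus four times that of $\pi^*$.

Adding the four parts proves \eqref{eq:potential}.
\qed\end{proof}

\subsection{Theorem \ref{thm:rand}}
\begin{proof}
The numbers $x_t$ do not depend on $\theta$. The interval of step $t$ meets $\theta+\mathbb Z$ with probability $x_t$. Let $u$ be the fractional part of $\sum_{s\leq t}x_s-\theta$, which is uniform. A transaction remains pending after step $t$ exactly when its updated level, including $x_t$, is at most $u$. So, averaged over $\theta$, the cost of step $t$ is at most
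\[ K_tx_t+\int_0^1d_t(Q(u))\,du, \]
where $Q(u)$ uses the updated levels. We prove \eqref{eq:potential} for this cost, with $c=e$.

Take $\pi^*$ and $O$ as in the previous proof, and let $D(u)=Q(u)\setminus O$. For a set function $f$, define $\Psi(f)\triangleq A(f)-G(f)$, where
\[ A(f)\triangleq\int_0^1e^{1-u}f(D(u))\,du,\qquad G(f)\triangleq f(D(1)\cup O)-f(D(1)). \]
Let $\Psi_t=\Psi(V_t)$, evaluated before the arrivals of step $t$. For $f\in\{V,W,d\}$, monotonicity and submodularity give $0\leq G(f)\leq f(O)$. In particular $\Psi_t\geq-V_t(O_t^-)$, and clearly $\Psi_0=0$.

\emph{1. Arrivals.} New transactions join $O$, so the sets $D(u)$ do not change, and $G(V)$ can only grow.

\emph{2. The action of $\pi^*$.} We always have $-K\leq\Psi(V)\leq(e-1)K$. So a publication by $\pi^*$ raises the potential by at most $eK$.

\emph{3. Our action.} All levels rise by $x=x_t$, and we replace $V$ by $W$. In this part, $Q(\cdot)$ and $D(\cdot)$ refer to the old levels. We write $A,G$ for the old terms of the potential, and the new terms are
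\[ A'=\int_0^{1-x}e^{1-u}e^{-x}W(D(u))\,du,\qquad G'=W(D(1-x)\cup O)-W(D(1-x)). \]
Let
\[ y\triangleq\min\{s\in[0,1]\mid W(D(1-s))\leq e^sK\}. \]
Since $D(u)\subseteq Q(u)$, we have $y\leq x$.

For $u\leq1-x$, rule \eqref{eq:rand} gives $W(D(u))\leq e^xK$, and hence $e^{-x}W(D(u))\leq V(D(u))$. For $u>1-y$, the minimality of $y$ gives $V(D(u))=K$. These two ranges are disjoint, so
\begin{equation}\label{eq:A}
A-A'\geq K\int_{1-y}^1e^{1-u}\,du=K(e^y-1).
\end{equation}
We claim that
\begin{equation}\label{eq:G}
G'-G\geq K(e^x-e^y).
\end{equation}
Note that if $y>0$, then $V(D(1))=K$ and so $G=0$. If $y=0$, then $V(D(1))=W(D(1))$.

Suppose first that $y=x$. If $y>0$, then $G'\geq0=G$. If $y=0$, then $G\leq W(D(1)\cup O)-W(D(1))=G'$. So \eqref{eq:G} holds.

Now suppose that $y<x$. For all $s\in[y,x)$ we have $W(Q(1-y))\geq W(Q(1-s))>e^sK$, and thus $W(Q(1-y))\geq e^xK$. We have $D(1-x)\subseteq D(1-y)$ and $Q(1-y)\subseteq D(1-y)\cup O$. Submodularity and monotonicity therefore give
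\[ G'\geq W(D(1-y)\cup O)-W(D(1-y))\geq e^xK-W(D(1-y)). \]
Also $G\leq e^yK-W(D(1-y))$. For $y>0$, this holds because $G=0$ and the right-hand side is non-negative. For $y=0$, it holds because $V(D(1)\cup O)\leq K$. Subtracting the two bounds gives \eqref{eq:G}.

By \eqref{eq:A} and \eqref{eq:G}, the potential drops by at least $K(e^x-1)\geq Kx$, which pays for our gas.

\emph{4. Delay and the next price.} With the updated levels, linearity gives $\Psi(W)=\Psi(d)+\E_t[\Psi_{t+1}]$. Moreover,
\[ \Psi(d)\geq\int_0^1d(D(u))\,du-d(O)\geq\int_0^1d(Q(u))\,du-2d(O). \]
Since $2\leq e$, adding the four parts proves \eqref{eq:potential}.
\qed\end{proof}

\subsection{Lemma \ref{lem:reduced}}
\begin{proof}
Suppose that a policy publishes $H$ at time $\sigma_H$. Since $\alpha P_t\geq U_t(H)$, Lemma \ref{lem:value}(b) gives
\[ \E\Big[\sum_{a_H\leq s<\sigma_H}d_s(H)+\alpha P_{\sigma_H}\Big]\geq\E\Big[U_{a_H}(H)+\sum_{a_H\leq s<\sigma_H}r_s(H)\Big]. \]
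Sum over $H$, and add the expected overhead $\E[\sum_t\beta P_t\mathds 1[N_t\neq\emptyset]]$ to both sides. The left-hand side becomes the cost of the policy on $I$. The right-hand side becomes $\U$ plus the cost of the same actions on $I^r$.
\qed\end{proof}

\subsection{Theorem \ref{thm:width}}
\begin{proof}
The process $r_t(H)$ depends only on the price law and the delay costs of $H$, so the simulation is online. Let $c\in\{4,e\}$ be the ratio of the simulated policy, and let $C_0\leq c\cdot\OPT(I^r)$ be its cost. We include its coins in $\F_0$, which changes no stopping value. We charge the overhead $\beta P_t$ separately for every opening, which can only overestimate our cost.

\emph{Overhead.} Suppose that an opening at step $t$ leaves a non-empty group $S'$. For $H\in S'$, let $\tau_H>t$ be the first step from $t$ on at which $H$ is due. By Lemma \ref{lem:value}(c),
\[ \E_t[\alpha P_{\tau_H}]\leq U_t(H)<\frac{\alpha P_t}{k+1}. \]
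If $H$ dominates $H'$ at step $t$, backward induction in \eqref{eq:bellman} and passing to the limit give $U_s(H)\geq U_s(H')$ for all $s\geq t$. Hence $\tau_H\leq\tau_{H'}$. So the next opening time $\tau=\min_{H\in S'}\tau_H$ is a minimum over at most $k$ transactions, which are determined at step $t$. Bounding $P_\tau$ by the sum of the corresponding prices gives
\begin{equation}\label{eq:geometric}
\E_t[P_\tau]\leq\frac{k}{k+1}P_t .
\end{equation}
If prices are deterministic and delay costs are age-based, every $\tau_H$ is known at step $t$. A single transaction then attains the minimum, and \eqref{eq:geometric} holds with $k=1$.

By \eqref{eq:geometric}, all the openings that result from one simulated publication at step $t$ have expected overhead at most
\[ \beta P_t\sum_{j\geq0}\Big(\frac k{k+1}\Big)^j=(k+1)\beta P_t . \]

\emph{Delay and per-transaction gas.} Suppose that the simulation publishes $H$ at time $\sigma$ and that we publish it at time $\sigma'\geq\sigma$. During $[\sigma,\sigma')$ the transaction is never due, since otherwise we would have published it. So $r_s(H)=0$ on this interval. Using $\alpha P_{\sigma'}\leq(k+1)U_{\sigma'}(H)$ and Lemma \ref{lem:value}(b),
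\[ \E\Big[\sum_{a_H\leq s<\sigma'}d_s(H)+\alpha P_{\sigma'}\Big]\leq(k+1)\,\E\Big[U_{a_H}(H)+\sum_{a_H\leq s<\sigma}r_s(H)\Big]. \]

Summing over transactions and over simulated publications gives $C(\pi)\leq(k+1)(\U+C_0)$. By Lemma \ref{lem:reduced}, this is at most $(k+1)\,c\cdot\OPT(I)$.
\qed\end{proof}

\subsection{Theorem \ref{thm:sqrt_upper}}
\begin{proof}
By Lemma \ref{lem:reduced}, $\U\leq\OPT(I)$. If $\kappa\leq1$, Lemma \ref{lem:value}(c) shows that publishing each transaction when it is first due costs at most $(1+\kappa)\U\leq2\,\OPT(I)$. So assume $\kappa>1$. Then $\alpha m\leq\beta\leq2\alpha m$.

\emph{Before release.} Let $\Delta$ be the expected total delay cost incurred before the release times, and let $\Gamma=\E[\sum_H\alpha P_{b_H}]$. A due transaction satisfies the release condition, so $r_s(H)=0$ for $a_H\leq s<b_H$. Lemma \ref{lem:value}(b) and the release condition give
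\begin{equation}\label{eq:release}
\Delta+\Gamma/\sqrt\kappa\leq\U .
\end{equation}

\emph{The simulated input.} We turn any policy $\pi^*$ for $I$ into a policy for $I'$. Suppose that $\pi^*$ publishes $H$ at time $\sigma$. If $\sigma\geq b_H$, we do the same. If $\sigma<b_H$, we publish $H$ separately when it is first due, which is not before $b_H$. Given $\F_\sigma$, Lemma \ref{lem:value}(c) bounds the expected delay and overhead of this separate publication by
\[ \kappa\,U_\sigma(H)\leq\sqrt\kappa\,\alpha P_\sigma , \]
where the inequality holds because $H$ is not yet released at time $\sigma$. Since $\pi^*$ pays $\alpha P_\sigma$ for $H$, we get $\OPT(I')\leq\sqrt\kappa\,\OPT(I)$. By Theorem \ref{thm:det}, the cost $C_0$ of the simulation satisfies
\begin{equation}\label{eq:sim}
C_0\leq4\sqrt\kappa\,\OPT(I).
\end{equation}

\emph{The regret of the simulation.} Let $Q_t$ and $C_t$ now denote the queue and the step cost of the simulation, and let $Y_t=V_t(Q_t^-)$. Put $\bar\rho_t=\rho_t(Q_t)$ if it waits at step $t$, and $\bar\rho_t=0$ if it publishes. In the first case $C_t+\E_t[Y_{t+1}]=W_t(Q_t)$, and in the second case this sum is $K_t$. In both cases it is at least $Y_t+\bar\rho_t$. Summing over $t<T$, and applying \eqref{eq:tail} to the simulation, gives $\E[\sum_t\bar\rho_t]\leq C_0$.

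\emph{Detached sets.} Let $z$ be the size of the buffer. Define $\Phi=\frac{z-m}{m}V_t(S)$ if $z>m$, where $S$ consists of the first $m$ members, and $\Phi=0$ otherwise. This potential changes as follows.
\begin{itemize}
\item A release at step $t$ raises it by at most $\beta P_t/m\leq2\alpha P_t$.
\item Detaching $S$ lowers it by exactly $V_t(S)$.
\item If the simulation publishes, it becomes $0$.
\item If the simulation waits, moving to step $t+1$ raises it in expectation by at most $\rho_t(S)\leq\bar\rho_t$. Here we use $\E_t[V_{t+1}(S)]\leq W_t(S)$, $z<2m$ and $S\subseteq Q_t$.
\end{itemize}
Since $\Phi\geq0$, the expected sum of the values of all detached sets, each taken at the time it is detached, is at most $2\Gamma+C_0$. Publishing a detached set takes at most $2\beta$ gas. By Lemma \ref{lem:value}(c), these sets cost at most $2(2\Gamma+C_0)$ from then on.

\emph{The buffer.} The buffer is a subset of the simulated queue, and publishing it takes at most $\beta+2\alpha m\leq3\beta$ gas. So its delay and gas cost at most $3C_0$.

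Altogether, by \eqref{eq:release} and \eqref{eq:sim},
\[ C(\pi)\leq\Delta+4\Gamma+5C_0\leq4\sqrt\kappa\,\U+20\sqrt\kappa\,\OPT(I)\leq24\sqrt\kappa\,\OPT(I). \]
\qed\end{proof}

\subsection{Theorem \ref{thm:sqrt_lower}}
\begin{proof}
By scaling prices, assume that $\beta=1$ and $\alpha=1/\kappa$. Put $n=\lfloor\sqrt\kappa\rfloor\geq2$ and $R=n^2\leq\kappa$. For $j=1,\dots,R$, let
\[ M_j=\lceil\kappa\rceil\,n^{R-j},\qquad \eta_j=\frac{\kappa}{nM_j}. \]
Then $\alpha M_j\eta_j=1/n$, $\eta_{j+1}=n\eta_j$, $\eta_R\leq1/n$ and $\sum_j\eta_j\leq1$. We first analyze an auxiliary game that has fines in place of delay costs. We then implement the fines by age-based delay costs.

\emph{The auxiliary game.} At step $j\in\{1,\dots,R\}$, the price is $\eta_j$. These steps are followed by $2^R$ steps with price $1$, which we identify with the strings in $\{0,1\}^R$ in lexicographic order. Let $T$ be the last of them. At the start of each such step $s$, an independent uniform label $\omega_s\in\mathbb Z_{M_1}$ becomes public.

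There is one input for each $y\in\{0,1\}^R$. At step $j\leq R$, a group of $M_j$ transactions arrives, indexed by $\mathbb Z_{M_j}$. Its \emph{window} $[s_j,e_j]$ is the interval of strings with prefix $y_1\cdots y_{j-1}0$. The member with index $\omega_{s_j}\bmod M_j$ is \emph{selected}. We say that this member \emph{expires} at step $e_j$. Besides gas, the agent pays a fine of $1$ at every step at which it leaves at least one expiring transaction pending.

Call group $j$ a \emph{decoy} if $y_j=1$. The windows of the decoys are pairwise disjoint, and all other windows contain the step $y$. We draw the bits $y_j$ independently, with $\Pr[y_j=1]=1/n$.

\emph{An agent that knows $y$.} It publishes each decoy group on arrival. At step $y$, it publishes the selected members of all other groups, which are known by then. It pays no fines. Its cost, averaged over $y$, is at most
\[ \sum_j\eta_j+\frac Rn\cdot\frac1n+(1+\alpha R)\leq4 . \]

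\emph{An online agent.} Fix its coins. Let $X_j$ be the per-transaction gas cost of group $j$, plus, if the group is a decoy, all overheads and fines paid during its window. Since the decoy windows are disjoint, $\sum_jX_j$ is at most the total cost.

Let $f_j$ be the fraction of group $j$ published at step $j$. This costs $f_j/n$. The first $j$ groups depend only on $y_1,\dots,y_{j-1}$, so $f_j$ is independent of $y_j$. Let $g_j$ be the fraction published after step $j$ and before step $s_j$. All prices in this period are at least $n\eta_j$, so this costs at least $g_j$.

Given $y$ and the labels before $s_j$, the selected member is uniform, because $M_j$ divides $M_1$. So with conditional probability $1-f_j-g_j$ it is still pending when the window starts. In that event, the agent pays at least $1$ in overhead or fines during the window. Therefore
\[ \E[X_j]\geq\E\Big[\frac{f_j}{n}+y_j\big(g_j+(1-f_j-g_j)\big)\Big]=\frac{\E[f_j]}{n}+\frac{1-\E[f_j]}{n}=\frac1n . \]
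The expected cost of the online agent is thus at least $R/n=n$.

\emph{Implementing the fines.} Let $v_1,\dots,v_N$ enumerate the possible histories $(s,(\omega_{s'})_{s'\leq s})$ for $s\in\{0,1\}^R$. For each transaction, the set of histories at which it expires is known on arrival. Fix a small $\varepsilon>0$, and modify the price process as follows.

After the step with history $v_i$, with conditional probability $\varepsilon^i$, the process leaves the game and enters \emph{spike $i$}. In spike $i$, the price is $\varepsilon^{-N}+i$ through step $T+i$, and $0$ afterwards. If no spike occurs, the price is $0$ from step $T+1$ on. We also replace the price $1$ at history $v_i$ by $1+\varepsilon i/N$. The labels can now be read from the prices, and the time and the current price determine the law of the future. So the price process is Markov, and it does not depend on $y$.

A transaction $H$ has delay cost $0$ through step $T$. For $i\geq1$, we set
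\[ d_{T+i}(H)=\sum_{l\leq\min\{i,N\}}\varepsilon^{-l}\,\mathds 1[H\text{ expires at }v_l]. \]
This cost is age-based and non-decreasing, and it stays so when the discounting is undone. For a member of group $j$, it depends on $y$ only through $y_1,\dots,y_{j-1}$.

Any online policy for this instance defines an online agent for the auxiliary game, by its actions in the absence of a spike. Suppose that it leaves an expiring transaction pending at $v_i$. Then spike $i$ follows with probability $\varepsilon^i$. During the spike, the policy pays at least $\varepsilon^{-i}$, either for a publication or as the delay cost of step $T+i$. In expectation this is at least the fine. Every history is reached with at least $1-\sum_i\varepsilon^i\geq1-2\varepsilon$ times its original probability. So the cost of the policy, averaged over $y$, is at least $(1-2\varepsilon)n$.

The agent that knows $y$ acts as before until a spike starts, waits during a spike, and publishes everything once the price is $0$. If spike $i$ occurs, none of its pending transactions expires at $v_i$. Each of them therefore pays at most $N^2\varepsilon^{-(i-1)}$ in total delay. Spike $i$ has probability at most $\varepsilon^i$, so the cost of this agent, averaged over $y$, is at most $4+O(\varepsilon)$. The hidden constant depends only on $\kappa$.

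Hence every $c$-competitive policy satisfies $c\geq(1-2\varepsilon)n/(4+O(\varepsilon))$. Since $n>\sqrt\kappa/2$, this exceeds $\sqrt\kappa/8$ for small enough $\varepsilon$.
\qed\end{proof}

\end{document}
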